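# Trading Rejections for Tail Data: The Sample Complexity of Worst-Group Learning to Reject over Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a classifier make up for a shortage of tail examples by abstaining slightly more often? We answer this for learning to reject (L2R) with the worst-group error, where each group's error is conditioned on acceptance. The learner has unlimited unlabeled data, $2^{d_H}$ classifiers and $2^{d_R}$ rejectors. It competes with the best pair that meets a rejection budget, accepts at least a $\kappa$ fraction of each of $K$ groups, and has group errors at most $\tau\le 3/4$. It may exceed the budget by $\rho$. We show that, in the worst case over classes and distributions,

$$\Theta\left(\frac{\tau}{\kappa}\left[\frac{d_H}{\epsilon\,(\epsilon+\rho\,(1-2\tau)_+)}+\frac{d_R+\log K}{\epsilon^2}\right]\right)$$

labeled examples per group are necessary and sufficient for excess error $\epsilon$. This holds when $\epsilon$ and $\rho$ are at most a small constant times $\tau$, $\kappa\le1/2$, $d_R\ge1$ and $d_H\ge\log_2K$. Thus rejection substitutes for the data needed to learn the classifier, with no margin or calibration assumption. It does not substitute for the data needed to learn the rejector, and the saving disappears at $\tau=1/2$. If groups can be sampled on demand, the same formula with $K$ in place of $\log K$ gives the *total* sample size, up to logarithmic factors.

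## 1 Introduction

A classifier with a reject option may decline to predict on some inputs (Chow, 1970; El-Yaniv & Wiener, 2010; Cortes et al., 2016). With long-tailed labels, one wants its remaining predictions to be accurate on every label group. Narasimhan et al. (2024) formalized this goal through the balanced and worst-group errors among accepted inputs. They derived the Bayes-optimal rules and proposed plug-in methods that imitate them.

A Bayes-optimal rule describes what to do when the distribution is known. The defining feature of a tail group, however, is that we have seen little of it. The worst-group guarantee of Narasimhan et al. (2024, Theorem 4) leaves this difficulty in an estimation term. For a model class of complexity $d$, uniform convergence bounds that term by $\epsilon$ once the rarest group has about $d/\epsilon^2$ examples. In such an analysis, rejection plays no part in coping with scarce data. We therefore ask: *how many tail examples does L2R need, and how many of them can be replaced by rejections?*

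Two features of the metric make this delicate. Errors are conditioned on acceptance, so rejecting at random gains nothing. Groups are defined by the unobserved label, so rejections aimed at the tail may land on the head and exhaust the budget.

We work with finite classes, a known input distribution, and a benchmark with bounded group errors and group coverage bounded from below. Our contributions are:

(i) We determine the minimax number of examples per group up to absolute constants, jointly in all parameters, over the range stated in the abstract (§3, Table 1, Theorem 1).

(ii) We prove the lower bounds for arbitrary randomized learners. The trade-off between rejection and data is already tight with one head group and one tail group (Theorem 2).

(iii) We show that the optimum is attained by fitting twice on independent data and sometimes rejecting where the fits disagree. This upper bound covers every convex, monotone, Lipschitz metric, including the balanced error (§4).

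(iv) We give an on-demand sampling algorithm that pays for the model complexity once rather than once per group, and is optimal up to logarithmic factors (§5).

**Table 1:** Minimax sample sizes for worst-group L2R under the conditions of Theorem 1, with the common factor $\tau/\kappa$ omitted. The first three rows are tight up to constants, and the last up to logarithms.

| Setting | Classifier | Rejector | Groups |
|---|---|---|---|
| Per group, $\rho=0$ | $d_H/\epsilon^2$ | $d_R/\epsilon^2$ | $\log K/\epsilon^2$ |
| Per group, $\rho(1-2\tau)\ge\epsilon$ | $d_H/(\epsilon\rho(1-2\tau))$ | $d_R/\epsilon^2$ | $\log K/\epsilon^2$ |
| Per group, $\tau\ge1/2$ | $d_H/\epsilon^2$ | $d_R/\epsilon^2$ | $\log K/\epsilon^2$ |
| Total, on demand | as above | $d_R/\epsilon^2$ | $K/\epsilon^2$ |

## 2 Learning to Reject from Long-tailed Samples

Let the label set $\mathcal Y$ be partitioned into groups $G_1,\dots,G_K$, with $K\ge2$. Write $\pi_k=\mathbb P(y\in G_k)>0$, and let $P_k$ be the law of $(x,y)$ given $y\in G_k$. For a function $g$, $P_kg$ denotes its mean.

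### 2.1 Mechanisms and Group Errors

A *mechanism* $F$ maps an input, possibly at random, to a label or to the reject symbol $\bot$. Its coverage, error mass and conditional error on group $k$ are

$$a_k(F)=P_k(F(x)\ne\bot),\qquad \phi_k(F)=P_k(F(x)\notin\{y,\bot\}),\qquad e_k(F)=\frac{\phi_k(F)}{a_k(F)}.$$

We set $e_k(F)=1$ if $a_k(F)=0$, and write $e(F)$ for the vector of group errors. The rejection rate is $\mathrm{rej}(F)=\sum_k\pi_k(1-a_k(F))$. A classifier $h$ and a rejector $r$ form the mechanism $(h,r)$, which rejects if $r(x)=1$ and otherwise outputs $h(x)$.

### 2.2 The Learning Problem

Fix a set $\mathcal H$ of at most $2^{d_H}$ classifiers and a set $\mathcal R$ of at most $2^{d_R}$ rejectors, where $d_H$ and $d_R$ are integers. Given a budget $b$ and parameters $\kappa\in(0,1]$ and $\tau\in(0,3/4]$, the benchmark set is

$$\mathcal B=\{(h,r)\in\mathcal H\times\mathcal R:\ \mathrm{rej}(r)\le b,\ \ a_k(r)\ge\kappa\text{ and }e_k(h,r)\le\tau\text{ for all }k\}.$$

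The coverage floor $\kappa$ corresponds to Assumption 2 of Narasimhan et al. (2024). We write

$$\mathrm{OPT}=\min_{(h,r)\in\mathcal B}\max_ke_k(h,r),\qquad \gamma=\max\{1-2\tau,0\},$$

and make two assumptions throughout.

**Assumption 1.** The set $\mathcal B$ is nonempty.

**Assumption 2.** The learner knows the classes, the parameters and the marginal distribution of $x$.

Our algorithms use the marginal only to evaluate $\mathrm{rej}(r)$, which needs no labels. A learner may output any mechanism $F$. It *succeeds* if

$$\max_ke_k(F)\le\mathrm{OPT}+\epsilon\qquad\text{and}\qquad\mathrm{rej}(F)\le b+\rho.\tag{1}$$

On a plot of error against rejection rate, $\epsilon$ is the vertical tolerance and $\rho$ the horizontal one.

Let $m^*$ be the least $m$ such that some learner, given $m$ independent examples from each $P_k$, succeeds with probability at least $2/3$ on every instance. For an i.i.d. long-tailed sample, $m$ plays the role of the smallest group count. Let $n^*$ be the least total number of examples with the same property, when the learner adaptively chooses the group of each draw.

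## 3 Sample Complexity with the Worst-group Error

### 3.1 Do Known Rates Settle the Question?

**Fast rates from abstention.** The closest result is due to Bousquet & Zhivotovskiy (2021). They consider one distribution, binary labels and a fixed abstention cost below $1/2$. They obtain excess risk $\tilde O(d/n)$ against the best non-abstaining classifier, by rejecting where two near-minimizers of the empirical risk disagree. We borrow the idea of profiting from such disagreements; see also Freund et al. (2004). Their analysis concerns the minimizer of a single risk, whereas a worst-group solution need not minimize the error of any one group. It also has no rejection budget for the head to consume.

**Group-wise abstention.** Jones et al. (2021) show that confidence-based rejection can hurt a group, and identify accuracy $1/2$ as the dividing line under shape assumptions on the margins. Kalan et al. (2026) find a minimax rate of $\tilde\Theta(\sqrt{d/n})$ for excess abstention with two classes, under constraints on errors that are not conditioned on acceptance. Rava & Gang (2026) control the two conditional errors by calibrating thresholds for a given score.

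**Multi-distribution learning.** Without rejection, the agnostic on-demand sample complexity is $\tilde\Theta((d+K)/\epsilon^2)$ (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Hanashiro et al. (2026) obtain $\tilde O(d/\epsilon+K/\epsilon^2)$ with a separate predictor per distribution. They assume bounded label noise and a shared Bayes classifier in the class.

These results do not determine $m^*$ or $n^*$.

### 3.2 The Minimax Sample Complexity

Let $c_0=10^{-4}$. We have not optimized this constant.

**Theorem 1.** *Let $\tau\le3/4$, $\kappa\le1/2$, $0<\epsilon\le c_0\tau$, $0\le\rho\le c_0\tau$, $d_R\ge1$ and $d_H\ge\log_2K$. Then*

$$m^*=\Theta\left(\frac\tau\kappa\left[\frac{d_H}{\epsilon(\epsilon+\rho\gamma)}+\frac{d_R+\log K}{\epsilon^2}\right]\right),\qquad n^*=\tilde\Theta\left(\frac\tau\kappa\left[\frac{d_H}{\epsilon(\epsilon+\rho\gamma)}+\frac{d_R+K}{\epsilon^2}\right]\right).$$

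*The constants in $\Theta$ are absolute. The notation $\tilde\Theta$ hides a factor of at most $O(\log K\cdot\log(K/\kappa\epsilon))$.*

**Remark 1 (The exchange rate).** Once $\rho\gamma\ge\epsilon$, the classifier term depends on the sample size and the extra budget only through their product. For this term, doubling $\rho$ is worth as much as doubling the tail data. For fixed $\tau<1/2$ and fixed $\rho>0$, the classifier costs $d_H/\epsilon$ examples, the usual rate for noise-free learning, although the problem is agnostic.

**Remark 2 (What rejection does not buy).** The rejector term does not improve with $\rho$. When $\rho\gamma\gg\epsilon$, a bit of rejector complexity therefore costs far more data than a bit of classifier complexity. This is a statistical reason to pair a rich classifier with a small family of rejectors. For $\tau\ge1/2$, no term improves.

### 3.3 Lower Bounds

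Each term is necessary for a separate reason.

**Theorem 2.** *Let $\tau\le3/4$, $0<\epsilon\le c_0\tau$ and $0\le\rho\le c_0\tau$. There is an absolute constant $c_1>0$ such that a learner that succeeds with probability $2/3$ on every instance needs:*

*(i) at least $c_1\tau d_H/(\kappa\epsilon(\epsilon+\rho\gamma))$ examples from one tail group, even if $|\mathcal R|=1$ and all other groups are known exactly;*

*(ii) at least $c_1\tau d_R/(\kappa\epsilon^2)$ examples from one tail group when $\kappa\le1/2$, even if $|\mathcal H|=1$ and all other groups are known exactly;*

*(iii) at least $c_1\tau\log K/(\kappa\epsilon^2)$ examples per group, or $c_1\tau K/(\kappa\epsilon^2)$ in total on demand, when $K\ge100$ and $d_H\ge\log_2K$, even if $|\mathcal R|=1$.*

Part (i) is where the long tail enters. The hard inputs carry a small part of the tail, together with enough of the head that the learner can reject only an $O((\epsilon+\rho)/\tau)$ fraction of them. On those inputs, two tail labels are nearly tied. Their gap is just large enough that the affordable rejections cannot compensate for choosing the wrong label. The construction allows $\kappa=1$ and $b=0$, so it also applies to benchmarks that never reject.

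## 4 Algorithms for Long-tail L2R

### 4.1 Rejecting Where Two Fits Disagree

Given classifiers $h^1,h^2$, a rejector $r$ and $\theta\in[0,1/4]$, define $\mathrm{Twin}_\theta(h^1,h^2,r)$ as follows:

- If $r(x)=1$, reject.
- If $r(x)=0$ and $h^1(x)=h^2(x)$, output the common label.
- Otherwise reject with probability $\theta$, and output each of $h^1(x)$ and $h^2(x)$ with probability $(1-\theta)/2$.

Let $\ell_i=\mathbf 1(r(x)=0,\,h^i(x)\ne y)$, and put $M_k=P_k(\ell_1+\ell_2)/2$ and $D_k=P_k(\ell_1\ne\ell_2)$.

**Lemma 3.** *For $F=\mathrm{Twin}_\theta(h^1,h^2,r)$, every group $k$ and every $s\in[0,1]$,*

$$\phi_k(F)-s\,a_k(F)\le M_k-s\,a_k(r)-\theta\left(\tfrac12-s\right)D_k.\tag{2}$$

*Moreover, $a_k(F)\ge(1-\theta)a_k(r)$ and $\mathrm{rej}(F)\le\mathrm{rej}(r)+4\theta\sum_k\pi_k\phi_k(F)$.*

For $s<1/2$, each group gains in proportion to its own disagreement $D_k$. The same $D_k$ is the second moment of $\ell_1-\ell_2$, so it controls how much either fit can overfit on group $k$ relative to the other. The gain can therefore cancel the variance term in all groups at once. Centering a loss at a predictor trained on the other half of the data is a device from PAC-Bayesian analysis (Mhammedi et al., 2019).

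Let $S^1,S^2$ be independent samples, each with $n_k$ examples from $P_k$. Let $\hat a^i_k$ and $\hat e^i_k$ be the empirical coverage and conditional error on $S^i$. We say that $(h,r)$ *fits group $k$ on $S^i$* if $\hat a^i_k(r)\ge\kappa/2$ and $\hat e^i_k(h,r)\le\tau+\epsilon$.

**Theorem 4.** *Let $0<\epsilon\le\tau/100$ and $\theta\in[0,1/4]$, with $\theta=0$ unless $\gamma\ge28\epsilon$. Put*

$$\eta=\frac\epsilon\tau,\qquad\lambda=\eta+\frac{\theta\gamma}8,\qquad B(\delta)=\frac{2d_H}\lambda+\frac6\eta\log\frac{18|\mathcal R|}\delta.$$

*For each $r\in\mathcal R$, let $h^i_r\in\mathcal H$ be any function of $S^i$ alone, and let $F_r=\mathrm{Twin}_\theta(h^1_r,h^2_r,r)$. With probability at least $1-\delta$, every $r$ admits numbers $v_k\ge0$ with $\sum_kv_k\le B(\delta)$ and the following property.*

*Write $w_k=v_k+(6/\eta)\log K$. If $(h^i_r,r)$ fits group $k$ on $S^i$ for both $i$, and $t_k$ is the average of the two training errors $\hat e^i_k(h^i_r,r)$, then*

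$$\phi_k(F_r)-(t_k+6\epsilon)\,a_k(F_r)\le\frac{w_k}{n_k}-\frac{\epsilon\kappa}2,\qquad a_k(F_r)\ge\frac\kappa3-\frac{w_k}{n_k}.\tag{3}$$

The theorem applies to any training procedure, and the groups *share* the complexity $B(\delta)$. The first property gives general metrics, and the second gives the on-demand result.

### 4.2 General Evaluation Metrics

Let $\psi:[0,1]^K\to\mathbb R$ be convex, nondecreasing in each coordinate, and 1-Lipschitz in the sup norm. The worst-group and balanced errors are examples. We also allow a rejection cost $c\ge0$. From now on, set

$$\theta=\frac{\rho}{8\tau}\ \text{ if }\gamma\ge28\epsilon,\qquad\theta=0\ \text{ otherwise}.\tag{4}$$

**Algorithm 1** Twin Fit

```
Input: samples S¹, S², metric ψ, cost c
For each r in R and i = 1, 2:
    hⁱ_r = minimizer of ψ(êⁱ(h, r)) over those h for which
           (h, r) fits every group on Sⁱ  (a default h if there is none)
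Call r admissible if rej(r) ≤ b and both minimizations were feasible
Choose the admissible r minimizing ½ Σᵢ ψ(êⁱ(hⁱ_r, r)) + c·rej(r)
Return: F = Twin_θ(h¹_r, h²_r, r)  and  t = max_k ½ Σᵢ êⁱ_k(hⁱ_r, r)
        (a default mechanism and t = 0 if no r is admissible)
```

Ties are broken in a fixed order. With a single rejector, the algorithm consists of two training runs.

**Theorem 5.** *Let $0<\epsilon\le\tau/100$ and $0\le\rho\le\tau$. There is an absolute constant $C$ such that, if every group has*

$$n_k\ge\frac{C\tau}\kappa\left[\frac{d_H}{\epsilon(\epsilon+\rho\gamma)}+\frac{d_R+\log(K/\delta)}{\epsilon^2}\right],$$

*then with probability at least $1-2\delta$, Algorithm 1 returns $F$ with $\mathrm{rej}(F)\le b+\rho$, $\min_ka_k(F)\ge\kappa/5$, and*

$$\psi(e(F))+c\cdot\mathrm{rej}(F)\le\min_{(h,r)\in\mathcal B}\big\{\psi(e(h,r))+c\cdot\mathrm{rej}(r)\big\}+7\epsilon+c\rho.$$

The coverage bound shows that the improvement does not come from abandoning the tail.

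## 5 Extension to On-demand Sampling

Theorem 5 gives every group enough data to absorb all of $B(\delta)$, because we do not know where the overfitting will occur. With on-demand sampling we can find out. Algorithm 2 measures each group's violation on a validation set, and doubles that group's training data whenever its accumulated violation passes an integer. All examples are reused across rounds.

With $\eta$ and $B$ as in Theorem 4, set

$$J=\lceil2\log_2K\rceil+3,\qquad T=\left\lceil\frac{16J}{\epsilon\kappa}\right\rceil,\qquad W=B\!\left(\frac{\delta}{(J+1)^K}\right)+\frac{6K\log K}\eta,$$

$$n_0=\left\lceil\frac{68W}{K\epsilon\kappa}+\frac{6\tau}{\kappa\epsilon^2}\log\frac{4K(J+1)}\delta\right\rceil,\qquad N=\left\lceil\frac{16}{\eta\epsilon\kappa}\log\frac{4KT(T+1)^J}\delta\right\rceil.$$

**Algorithm 2** On-demand Twin Fit

```
Draw N validation examples from each group; set z_k = 0 for all k
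Repeat T times:
    Extend S¹ and S² to n_k = n₀·2^⌊z_k⌋ examples from each group k
    (F, t) = Twin Fit(S¹, S², ψ = max, c = 0)
    Let φ̃_k, ã_k be the validation estimates of φ_k(F), a_k(F)
    ν_k = max{ 0,  φ̃_k − (t + 9ε)·ã_k + εκ/4,  κ/4 − ã_k }
    z_k = z_k + ν_k for all k;  abort if Σ_k 2^(z_k) > K(J + 1)
Return: F̄, which applies one of the T mechanisms,
        drawn uniformly and afresh for each input
```

The validation estimates average exactly over the internal randomness of $F$.

**Theorem 6.** *Let $0<\epsilon\le\tau/100$ and $0\le\rho\le\tau$. Algorithm 2 draws*

$$O\left(\frac{\tau\log K}\kappa\left[\frac{d_H}{\epsilon(\epsilon+\rho\gamma)}+\frac{d_R+K\log(K/\kappa\epsilon\delta)}{\epsilon^2}\right]\right)$$

*examples in total. With probability at least $1-3\delta$, its output satisfies $\max_ke_k(\bar F)\le\mathrm{OPT}+13\epsilon$, $\mathrm{rej}(\bar F)\le b+\rho$ and $\min_ka_k(\bar F)\ge\kappa/5$.*

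The upper bounds never use the fact that groups are defined by labels, so they hold for arbitrary distributions $P_1,\dots,P_K$. Take a benchmark that never rejects, a fixed $\tau<1/2$ and any fixed $\rho\in(0,\tau]$. Theorem 6 then uses $\tilde O(d_H/\epsilon+K/\epsilon^2)$ examples. This is the order that Hanashiro et al. (2026) obtain under bounded noise. Here a small rejection rate replaces the noise assumption, and one predictor serves all groups.

## 6 Conclusion

For finite classes and the parameter range of Theorem 1, we have determined how much labeled data worst-group L2R requires and how much of it extra rejections can replace. Our lower bounds concern the worst-group error, use tail groups with several labels, and require $\rho\le c_0\tau$. Sharp rates for the balanced error and for larger $\rho$ remain open. The guarantees are statistical, and we make no claim about the running time of the minimizations in Algorithm 1.

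## References

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.

C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. In *ALT*, 2016.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.

Y. Freund, Y. Mansour, and R. E. Schapire. Generalization bounds for averaged classifiers. *Annals of Statistics*, 32(4), 2004.

N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*, 2022.

R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

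E. Jones, S. Sagawa, P. W. Koh, A. Kumar, and P. Liang. Selective classification can magnify disparities across groups. In *ICLR*, 2021.

M. M. Kalan, Y. Deng, and S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *NeurIPS*, 2019.

H. Narasimhan, A. K. Menon, W. Jitkrittum, N. Gupta, and S. Kumar. Learning to reject meets long-tail learning. In *ICLR*, 2024.

B. Peng. The sample complexity of multi-distribution learning. In *COLT*, 2024.

B. Rava and B. Gang. Neyman-Pearson classification with indecisions: Simultaneous control of selective type I and type II errors. arXiv:2610.04233, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024.

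# Appendix

## A Proofs for Results in Main Text

### A.1 Proof of Theorem 1

For the upper bounds, apply Theorem 5 (with $\psi=\max$ and $c=0$) and Theorem 6, taking $\delta=1/9$ and $\epsilon/13$ in place of $\epsilon$.

For the lower bounds, take the largest of the bounds in Theorem 2. Parts (i) and (ii) also bound $n^*$, since a learner that draws $n$ examples in total draws at most $n$ from any group. If $K<100$, part (ii) with $d_R\ge1$ already dominates the terms in $K$, up to a constant. □

### A.2 Proof of Theorem 2

See Appendix B.

### A.3 Proof of Lemma 3

Let $D'_k=P_k(\ell_1=\ell_2=1,\ h^1(x)\ne h^2(x))$. The event that $r$ accepts and the classifiers disagree has $P_k$-mass $D_k+D'_k$. Exactly one classifier errs on the first part, and both err on the second. Hence

$$\phi_k(F)=M_k-\theta(D_k/2+D'_k),\qquad a_k(F)=a_k(r)-\theta(D_k+D'_k).$$

Form $\phi_k(F)-s\,a_k(F)$ and drop the term $-\theta(1-s)D'_k\le0$ to get (2). The coverage bound follows from $D_k+D'_k\le a_k(r)$.

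Finally, $M_k\ge D_k/2+D'_k$, so

$$\phi_k(F)\ge(1-\theta)(D_k/2+D'_k)\ge(D_k+D'_k)/4.$$

The additional rejection rate is $\theta\sum_k\pi_k(D_k+D'_k)$, which gives the last claim. □

### A.4 Proof of Theorem 4

Let $|g|\le1$ and $\alpha\in(0,1]$, and let $\hat P$ be the empirical measure of $n$ draws from $P$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\exp\big(n\alpha\,(Pg-\hat Pg-\alpha Pg^2)\big)\le1.\tag{5}$$

We first show that independent groups share the cost of a union bound.

**Lemma 7.** *Let $\mathcal G$ be a finite set of $[-1,1]$-valued functions and $\alpha\in(0,1]$. Draw $n_k$ examples independently from each $P_k$. With probability at least $1-\delta$, every $g\in\mathcal G$ admits $u_k\ge0$ with $\sum_ku_k\le\log(3|\mathcal G|/\delta)$ and*

$$P_kg\le\hat P_kg+\alpha P_kg^2+\frac{u_k+\log K}{\alpha n_k}\quad\text{for all }k.$$

*Proof.* Fix $g$. Let $Z_k$ be the exponent in (5) for group $k$, and let $u_k=(Z_k-\log K)_+$. The displayed inequality holds by definition. By independence,

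$$\mathbb E\exp\Big(\sum_ku_k\Big)\le\prod_k\mathbb E\big[1+\exp(Z_k)/K\big]\le(1+1/K)^K\le3.$$

Apply Markov's inequality and a union bound over $\mathcal G$. □

*Proof of Theorem 4.* Write $A_r=\mathbf 1(r(x)=0)$. For $i=1,2$, put $j=3-i$ and condition on $S^j$, which fixes every $h^j_r$. Apply Lemma 7 to $S^i$ three times, each with failure probability $\delta/6$:

- (a) to the functions $A_r\cdot(\mathbf 1(h(x)\ne y)-\mathbf 1(h^j_r(x)\ne y))$ for $(h,r)\in\mathcal H\times\mathcal R$, with $\alpha=\lambda$;
- (b) to the functions $A_r\cdot\mathbf 1(h^j_r(x)\ne y)$ for $r\in\mathcal R$, with $\alpha=\eta$;
- (c) to the functions $-A_r$ for $r\in\mathcal R$, with $\alpha=\eta$.

Suppose all six conclusions hold. Fix $r$, and take $h=h^i_r$ in (a). Let $v_k$ be the sum of the six values $u_k/\alpha$. Since $\lambda\ge\eta$, we have $\sum_kv_k\le B(\delta)$, and the six remainder terms of group $k$ sum to at most $w_k/n_k$.

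Fix a group that is fitted on both samples, and drop the index $k$. Call its remainders $R^i_{\rm a},R^i_{\rm b},R^i_{\rm c}$, and write $a=a_k(r)$ and $t^i=\hat e^i_k(h^i_r,r)$. Adding (a) and (b) gives

$$P\ell_i\le\hat P^i\ell_i+\lambda D+\eta P\ell_j+R^i_{\rm a}+R^i_{\rm b}.$$

Since $\hat a^i\ge\kappa/2$ and $t^i+\epsilon\le1$, part (c) gives

$$\hat P^i\ell_i=t^i\hat a^i\le(t^i+\epsilon)\hat a^i-\frac{\epsilon\kappa}2\le(t^i+\epsilon)(1+\eta)a-\frac{\epsilon\kappa}2+R^i_{\rm c}.$$

Average over $i$. Because $D\le2M$, we have $\lambda D\le2\eta M+\theta\gamma D/8$, and so

$$(1-3\eta)M\le(t+\epsilon)(1+\eta)a+\frac{\theta\gamma D}8-\frac{\epsilon\kappa}2+\frac w{2n}.$$

Here $\eta\le1/100$ and $t+\epsilon\le1.02\tau$, so $(t+\epsilon)(1+\eta)/(1-3\eta)\le t+6\epsilon$. Dividing by $1-3\eta$ yields

$$M-(t+6\epsilon)a\le\frac{\theta\gamma D}4-\frac{\epsilon\kappa}2+\frac wn.$$

Now apply (2) with $s=t+6\epsilon\le\tau+7\epsilon\le1$. If $\theta>0$, then $1/2-s\ge\gamma/2-7\epsilon\ge\gamma/4$, so the gain in (2) cancels the term in $D$. If $\theta=0$, both terms vanish. This proves the first inequality in (3).

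For the second, (c) gives $a\ge(\kappa/2-w/n)/(1+\eta)$, and Lemma 3 gives $a_k(F_r)\ge3a/4$. Together these imply $a_k(F_r)\ge\kappa/3-w/n$. □

### A.5 Proof of Theorem 5

We record two facts, which are also used for Theorem 6. First, the choice (4) ensures

$$\lambda\ge\frac{\epsilon+\rho\gamma}{64\tau}.\tag{6}$$

This is immediate if $\gamma\ge28\epsilon$. Otherwise it follows from $\rho\gamma\le28\epsilon$.

Second, fix $(h^*,r^*)\in\mathcal B$ and draw $n$ examples from group $k$. By the Chernoff bound, fewer than $n\kappa/2$ are accepted with probability at most $\exp(-n\kappa/8)$. Given the number accepted, the number of errors is binomial with parameter $e_k(h^*,r^*)\le\tau$. Bernstein's inequality then gives

$$\Pr\big(\hat a_k(r^*)<\kappa/2\ \text{ or }\ \hat e_k(h^*,r^*)>e_k(h^*,r^*)+\epsilon\big)\le2\exp\left(-\frac{n\kappa\epsilon^2}{6\tau}\right).\tag{7}$$

Let $(h^*,r^*)$ attain the minimum in the theorem. By (7), with probability at least $1-\delta$ it fits every group on both samples, with each empirical error at most $\epsilon$ above the true one. Then $r^*$ is admissible, and the selected $r$ satisfies

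$$\frac12\sum_i\psi(\hat e^i(h^i_r,r))+c\cdot\mathrm{rej}(r)\le\psi(e(h^*,r^*))+c\cdot\mathrm{rej}(r^*)+\epsilon.\tag{8}$$

Suppose also that the event of Theorem 4 holds. By (6) and $v_k\le B(\delta)$, a large enough $C$ gives $w_k/n_k\le\epsilon\kappa/4$ for every $k$. Then (3) yields $a_k(F)\ge\kappa/5$ and $e_k(F)\le t_k+6\epsilon\le2\tau$. Since $\phi_k\le e_k$, Lemma 3 gives

$$\mathrm{rej}(F)\le\mathrm{rej}(r)+8\theta\tau\le\mathrm{rej}(r)+\rho.$$

Monotonicity, the Lipschitz property and convexity give

$$\psi(e(F))\le\psi(t_1,\dots,t_K)+6\epsilon\le\frac12\sum_i\psi(\hat e^i(h^i_r,r))+6\epsilon.$$

Combining the last two displays with (8) completes the proof. □

### A.6 Proof of Theorem 6

View the training samples as prefixes of $2K$ independent infinite streams. Since $K(J+1)\le2^J$, all counters satisfy $z_k\le J$ unless the algorithm aborts. Every round therefore uses an allocation $n_k=n_02^{j_k}$ with $j\in\{0,\dots,J\}^K$.

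The abort rule limits the number of examples to $KN+2Kn_0(J+1)$. By (6), this has the stated order.

**Training events.** Apply Theorem 4 to each of the $(J+1)^K$ allocations, with failure probability $\delta/(J+1)^K$. Apply (7) to a pair attaining OPT, for every stream and each of the $J+1$ sample sizes. With probability at least $1-2\delta$, the following then holds in every round:

- the selected rejector is admissible;
- $t\le\mathrm{OPT}+\epsilon$, by (8);
- (3) holds for all $k$ with $t$ in place of $t_k$, and $\sum_kw_k\le W$.

**Validation event.** We handle reuse by a description-length argument, in the style of Blum & Hardt (2015), applied to one group at a time.

Fix $k$, and condition on the training streams and the other groups' validation sets. Apart from triggering an abort, the validation set of group $k$ affects the run only through the sequence of values $\lfloor z_k\rfloor$. By induction over the rounds, that sequence determines all the other counters and all the mechanisms.

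The sequence is nondecreasing with values in $\{0,\dots,J\}$, so there are at most $(T+1)^J$ possibilities. Every mechanism produced thus lies in a list of size at most $T(T+1)^J$ that does not depend on the validation set of group $k$.

For each mechanism in the list, apply (5) with $\alpha=\eta$ to its pointwise error probability, its pointwise acceptance probability, and their negatives. Let $\xi=\epsilon\kappa/16$. By Markov's inequality and the choice of $N$, with probability at least $1-\delta$ all groups and rounds satisfy

$$|\tilde\phi_k-\phi_k|\le\eta\phi_k+\xi,\qquad|\tilde a_k-a_k|\le\eta a_k+\xi.\tag{9}$$

Assume all these events from now on. Since $t\le1.01\tau$ and $\epsilon\le\tau/100$, we have $t+9\epsilon\le1$ and

$$(1+\eta)(t+6\epsilon)\le(1-\eta)(t+9\epsilon),\qquad(1+\eta)(t+9\epsilon)\le(1-\eta)(t+12\epsilon).\tag{10}$$

**The algorithm does not abort.** By (3), (9) and (10),

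$$\tilde\phi_k-(t+9\epsilon)\tilde a_k+\frac{\epsilon\kappa}4\le(1+\eta)\big(\phi_k-(t+6\epsilon)a_k\big)+\frac{3\epsilon\kappa}8\le\frac{2w_k}{n_k},$$

$$\frac\kappa4-\tilde a_k\le\frac\kappa4+\xi-(1-\eta)\Big(\frac\kappa3-\frac{w_k}{n_k}\Big)\le\frac{w_k}{n_k}.$$

Hence $\nu_k\le2w_k/n_k$. Also $\nu_k\le1$, because $\tilde\phi_k\le\tilde a_k\le1$.

Consider the potential $\Phi=n_0\sum_k2^{z_k}$. We have $n_02^{z_k}\le2n_k$, and $2^\nu-1\le\nu$ on $[0,1]$. One round therefore increases $\Phi$ by at most $2\sum_kn_k\nu_k\le4W$. Throughout the run,

$$\Phi\le Kn_0+4TW\le Kn_0+\frac{68JW}{\epsilon\kappa}\le Kn_0(J+1).$$

So there is no abort. In particular, the average of $\nu_k$ over the rounds is at most $J/T\le\epsilon\kappa/16$.

**Accuracy.** By (9), (10) and $t\le\mathrm{OPT}+\epsilon$, every round satisfies

$$\nu_k\ge(1-\eta)\big(\phi_k-(\mathrm{OPT}+13\epsilon)a_k\big)+\frac{\epsilon\kappa}8,\qquad\nu_k\ge\frac\kappa4-(1+\eta)a_k-\xi.$$

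Both $\phi_k$ and $a_k$ are linear under mixing. Averaging over the rounds gives $\phi_k(\bar F)\le(\mathrm{OPT}+13\epsilon)a_k(\bar F)$ and $a_k(\bar F)\ge\kappa/5$. Averaging the last bound of Lemma 3 gives

$$\mathrm{rej}(\bar F)\le b+4\theta(\tau+13\epsilon)\le b+\rho.\qquad\square$$

## B Lower-bound Constructions

### B.1 Common Setup

Group 1 is the head and has a single label. Each tail group has eight labels, numbered $1,\dots,8$ within the group. The tail priors sum to $\epsilon$, so $\pi_1\ge1/2$. Masses below are conditional on the group.

A point has *noise $q$* for a tail group if label 1 has probability $1-q$ there and each other label has probability $q/7$. For $q\le7/8$, every prediction at that point errs on the group with probability at least $q$.

The three constructions share these features:

- The head puts mass $1-\tau$ on a private point and mass $\tau$ on points that it shares with the tail.
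- Each *active* tail group has a private *junk* point with noise $7/8$, which all rejectors reject.
- Each inactive tail group is a private point with noise 0.
- Unless stated otherwise, classifiers predict the best label at private points, and rejectors accept.
- All rejectors in a construction have the same rejection rate, which we take as $b$.
- The marginal of $x$ does not depend on the hidden parameter.

In each instance, some pair has all group errors at most $\tau$ and all coverages at least $\kappa$. Success thus implies $\phi_k(F)\le(\tau+\epsilon)a_k(F)$. The junk point contributes nonnegatively to $\phi_k-(\tau+\epsilon)a_k$. If $V_k$ denotes the contribution of the other points to $\phi_k(F)-\tau a_k(F)$, success therefore implies

$$V_k\le\epsilon\cdot P_k(\text{not junk}).\tag{11}$$

We use the following form of Assouad's argument (see Tsybakov, 2009).

**Lemma 8.** *Suppose only $P_2$ depends on a hidden $\sigma\in\{1,2\}^d$, and changing one coordinate of $\sigma$ changes $P_2$ by at most $\iota$ in KL divergence. A learner draws at most $m$ examples from $P_2$ and outputs a randomized guess for each coordinate. Let $g$ be the probability of a correct guess given its output, averaged over coordinates. If $\Pr(g\ge0.97)\ge2/3$ for every $\sigma$, then $m\ge1/(6\iota)$.*

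*Proof.* Give the learner all $m$ examples in advance, and draw $\sigma$ uniformly. Pinsker's inequality, applied to each coordinate, gives $\mathbb Eg\le\frac12+\frac12\sqrt{m\iota/2}$. On the other hand, $\mathbb Eg\ge0.97\cdot\frac23$. □

We also use $\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$. The label distributions with noise $q$ and $q'$ have this same divergence.

### B.2 The Classifier Term: Theorem 2(i)

Let $d=d_H$, and let only group 2 be active. Put

$$\beta=\frac{200(\epsilon+\rho\gamma)}\tau\le0.04,\qquad\mu=\frac{100\epsilon}\beta\le\frac\tau2,\qquad p=\min\{\tfrac12,1-\tau\}\ge\tfrac14.$$

The shared points are one *base* point and $d$ *cells*. The head puts mass $\tau/2$ on the base and spreads $\tau/2$ uniformly over the cells. Group 2 puts mass $1-\kappa$ on junk and $\kappa(1-\mu)$ on the base, and spreads $\kappa\mu$ uniformly over the cells.

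For group 2 at cell $j$, label $\sigma_j$ has probability $p+\beta$ and label $3-\sigma_j$ has probability $p-\beta$. The other six labels share the remainder equally, so each has probability at most $1/12$. Predicting $\sigma_j$ has error $1-p-\beta=\tau+\gamma/2-\beta$. Any other prediction is worse by at least $2\beta$.

The base has noise $q$, defined by

$$(1-\mu)(q-\tau)=-\mu(\gamma/2-\beta).\tag{12}$$

Since $\mu\le\tau/2\le3/8$, we have $0\le q\le\tau+160\epsilon\le7/8$.

The only rejector rejects just the junk point, so $b\le\epsilon$. The $2^d$ classifiers $h_\sigma$ predict label 1 at the base and $\sigma_j$ at cell $j$. Under $\sigma$, the classifier $h_\sigma$ has error $\tau$ on the head and, by (12), on group 2.

Let $F$ succeed, and let $u_0$ be its rejection probability at the base. Averaged over the cells, let $u$, $g$ and $f$ be its probabilities of rejecting, predicting $\sigma_j$, and predicting anything else. The head's contribution to the rejection rate gives $\pi_1(\tau/2)(u_0+u)\le\epsilon+\rho$. Hence

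$$u_0\le\frac1{100},\qquad\frac{\gamma u}2\le\frac{2(\epsilon+\rho\gamma)}\tau=\frac\beta{100}.$$

Using (12) and $u+g+f=1$,

$$\begin{aligned}V_2/\kappa&\ge(1-\mu)(1-u_0)(q-\tau)+\mu\big[(1-u)(\gamma/2-\beta)+2\beta f\big]\\&=\mu\big[(\gamma/2-\beta)(u_0-u)+2\beta f\big]\\&\ge\mu\big[\beta(u+2f-u_0)-\gamma u/2\big]\\&\ge\mu\beta\,(0.98-g).\end{aligned}$$

By (11), $V_2/\kappa\le\epsilon=\mu\beta/100$. Thus $g\ge0.97$.

Changing one coordinate of $\sigma$ changes $P_2$ in KL divergence by

$$\frac{\kappa\mu}d\cdot2\beta\log\frac{p+\beta}{p-\beta}\le\frac{32\kappa\mu\beta^2}d=O\left(\frac{\kappa\epsilon(\epsilon+\rho\gamma)}{\tau d}\right).$$

Lemma 8 gives the claim. □

### B.3 The Rejector Term: Theorem 2(ii)

Let $d=d_R$ and $\beta=200\epsilon$, and let only group 2 be active. The shared points are $2d$ cells $(j,i)$, with $j\le d$ and $i\in\{1,2\}$. The head spreads mass $\tau$ uniformly over them. Group 2 spreads mass $2\kappa$ uniformly over them and puts the rest on junk.

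The cell $(j,\sigma_j)$ is *good* and has noise $\tau$. Its partner is *bad* and has noise $\tau+\beta\le7/8$.

The only classifier predicts label 1 on all cells. The rejector $r_\sigma$ rejects junk and the bad cells, so $b\le\pi_1\tau/2+\epsilon$. Under $\sigma$, it gives group 2 coverage $\kappa$ and error $\tau$. It gives the head coverage $1-\tau/2\ge\kappa$ and error $(\tau/2)/(1-\tau/2)\le\tau$.

Let $F$ succeed, with average acceptance probabilities $\alpha_+$ on good cells and $\alpha_-$ on bad cells. Then $V_2\ge\kappa\beta\alpha_-$, so (11) gives $\alpha_-\le0.01$. The budget gives

$$\pi_1\tau\Big(1-\frac{\alpha_++\alpha_-}2\Big)\le\frac{\pi_1\tau}2+\epsilon+\rho.$$

Hence $\alpha_++\alpha_-\ge0.99$, and so $\alpha_+\ge0.98$.

Let $\alpha(j,i)$ be the acceptance probability of $F$ at a cell. Guess $\sigma_j=i$ with probability $(1+\alpha(j,i)-\alpha(j,3-i))/2$. Then $g=(1+\alpha_+-\alpha_-)/2\ge0.97$.

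Changing one coordinate swaps the noise levels of two cells, each of mass $\kappa/d$. The KL divergence is at most $16\kappa\beta^2/(\tau d)$, and Lemma 8 gives the claim. □

### B.4 The Group Term: Theorem 2(iii)

Let $\mu=100\epsilon$, and let all $K-1$ tail groups be active. There is one shared point $x_0$, on which the head has mass $\tau$. Each tail group puts mass $1-\kappa$ on junk, mass $\kappa\mu$ on $x_0$ with noise 0, and mass $\kappa(1-\mu)$ on a private base point.

In instance $k\in\{2,\dots,K\}$, the base of group $k$ has noise $q_1=\tau/(1-\mu)$. All other bases have noise $q_0=(\tau-\mu)/(1-\mu)$. In instance 0, every base has noise $q_0$.

Both values lie in $[\tau/2,7/8]$, and they differ by at most $2\mu$. The two versions of a group's distribution therefore have KL divergence at most $\iota=64\kappa\mu^2/\tau$ in either direction.

The only rejector rejects just the junk points, so $b\le\epsilon$. For $k=2,\dots,K$, the classifier $h_k$ predicts label 1 of group $k$ at $x_0$. In instance $k$, it has error exactly $\tau$ on every group.

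Let $g_k$ be the probability that $F$ outputs label 1 of group $k$ at $x_0$, and let $u$ be its rejection probability there. Suppose $F$ succeeds in instance $k$. The budget gives $u\le0.01$. Since $q_1\ge\tau$, the base contributes nonnegatively to $V_k$, so (11) gives

$$\kappa\mu\big[(1-u)(1-\tau)-g_k\big]\le V_k\le\epsilon\kappa.$$

It follows that $g_k\ge1/5$. The set $\mathcal L=\{j:g_j\ge1/5\}$ has at most five elements, and in instance $k$ it contains $k$ with probability at least $2/3$.

Let $Q_k$ be the law of the learner's transcript in instance $k$. Let $N_k$ be its number of draws from group $k$, and $n$ its total sample budget. Under $Q_0$, we have $\sum_kQ_0(k\in\mathcal L)\le5$ and $\sum_k\mathbb E_0N_k\le n$. By Markov's inequality, some tail group $k$ satisfies both

$$Q_0(k\in\mathcal L)\le\frac{15}{K-1}\qquad\text{and}\qquad\mathbb E_0N_k\le\frac{3n}{K-1}.$$

With $m$ examples per group, the data-processing inequality gives

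$$m\iota\ge\mathrm{KL}(Q_k\|Q_0)\ge\frac23\log\frac{K-1}{15}-\log2.$$

For $K\ge100$, the right side is at least an absolute constant times $\log K$.

With on-demand sampling, $Q_0$ and $Q_k$ are at total variation distance at least $2/3-15/99>1/2$. Pinsker's inequality and the chain rule for KL divergence give

$$\frac12\le\mathrm{KL}(Q_0\|Q_k)\le\iota\,\mathbb E_0N_k\le\frac{3n\iota}{K-1}.$$

Since $\iota=O(\kappa\epsilon^2/\tau)$, both claims follow. □
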